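# The Price of Packet Loss in Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Distributed Mean Estimation (DME), $n$ senders compress their vectors so that a receiver can estimate the average. On a lossy network, a single encoding must serve many loss rates. EDEN achieves this with an error that grows gradually with the loss, provided that the drops ignore the content of the packets.

We ask how many bits such a guarantee requires, with and without that proviso. Suppose the error must be $V_j/n$ whenever a fraction $p_j$ of each sender's packets arrives, where $p_1<\dots<p_m$. Let $R_j=\frac12\log_2(1+1/V_j)$ and $R_0=0$. If drops may depend on content and $n$ is much larger than the packet size, we prove that the optimal budget is asymptotically exactly $\sum_j (R_j-R_{j-1})/p_j$ bits per coordinate. Layered quantization with erasure coding attains it. No one-round protocol does better, even with correlated randomness and biased joint decoding.

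If $n$ is much smaller than the packet size, content-dependent drops cost nothing extra, and the optimal budget is the Gaussian multiple-description rate. The problem thus has a phase transition where the number of senders passes the packet size.

## 1 Introduction

DME is the aggregation step of federated learning. Each of $n$ senders holds a $d$-dimensional vector and may spend $b$ bits per coordinate on it. Independent unbiased estimates of the vectors give a mean squared error of the form $V/n$, and the constant $V$ measures the quality of a protocol.

Many accurate protocols begin with a random rotation (Suresh et al., 2017). DRIVE and EDEN (Vargaftik et al., 2021; 2022) quantize the rotated vector deterministically and remove the bias by scaling. Their error is $V=1/q-1$, where $q\le 1-4^{-b}$ is the fraction of a Gaussian's variance that the quantizer retains. Recent work justifies fast structured rotations in such protocols (Ben-Basat et al., 2026; Feng et al., 2026).

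EDEN also tolerates packet loss. If a fraction $p$ of the coordinates arrives, its error constant becomes $1/(pq)-1$, although the sender does not know $p$. The guarantee assumes an *oblivious* adversary, which chooses the drops without looking at the packets. This leaves two questions. What is the best tradeoff between budget, loss and error? What survives when the drops depend on content?

Information theory offers two approaches to an unknown loss rate. In *multiple description coding*, different sets of packets give different reconstructions. For a Gaussian source, the optimal rate is known for two descriptions (Ozarow, 1980) and for two levels of receivers, one of which gets everything (Wang & Viswanath, 2009). General codes and bounds are given by Puri et al. (2005) and Tian et al. (2009). Ahmed & Wagner (2012) study a binary version with worst-case distortion.

In *priority encoding* (Albanese et al., 1996; Yeung & Zhang, 1999), the data is cut into layers, each protected by its own erasure code. This is optimal when prescribed layers must be recovered exactly. For lossy reconstruction it is generally suboptimal. Tian et al. (2009) bound its excess rate by 1.48 bits per coordinate for each description.

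In this work, we identify the optimal budget for loss-robust DME among all one-round protocols. Against an oblivious adversary, it is the multiple-description rate. The same holds against an *adaptive* adversary, which sees the packets, as long as $n$ is small compared with the packet size. When $n$ is large compared with the packet size, the whole advantage of multiple descriptions disappears, and priority encoding is exactly optimal.

The last statement is our main contribution. Its difficulty is that the receiver need not average separate estimates, and may use all messages to detect and correct an attack. We construct an adversary that couples the losses of all senders through one Brownian motion. Against it, the receiver can use only information that barely depends on which packets arrived.

## 2 The Optimal Bit Budget

### 2.1 Preliminaries

**Protocols.** Sender $c\in\{1,\dots,n\}$ holds $x_c\in\mathbb R^d$ with Euclidean norm $|x_c|\le1$. All parties share randomness $\omega$ and may also use private coins. Each sender emits $L$ packets of $\lfloor bs\rfloor$ bits, where $s=d/L$ is the *packet size* and $b$ is the *budget*.

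The receiver learns a set $S_c$ of packet indices from each sender, together with those packets. It outputs an arbitrary estimate $\widehat\mu$. The error is $\mathbb E|\widehat\mu-\frac1n\sum_c x_c|^2$, which for unit vectors is the NMSE used by EDEN.

**Adversaries.** An adversary of level $p$ chooses sets $S_c$ of size at least $pL$. It is *oblivious* if, given the inputs, its choice is independent of the protocol's randomness. An *adaptive* adversary may also use $\omega$ and the packets.

**Targets.** Fix levels $0<p_1<\dots<p_m\le1$ and targets $V_1\ge\dots\ge V_m>0$. Define
$$D_j=\frac{V_j}{1+V_j},\qquad R_j=\frac12\log_2\frac1{D_j},\qquad R_0=0 .$$

**Asymptotics.** We fix any sequence of triples $(n,L,s)$ in which $n,s\to\infty$, every $p_jL$ is an integer, and $L$ is either constant or tends to infinity. A budget $b$ is *sufficient* if there are protocols of budget $b+o(1)$ with the following guarantee: for every $j$, every input and every adversary of level $p_j$, the error is at most $(V_j+o(1))/n$.

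Let $b_{\rm obl}$ and $b_{\rm ad}$ be the least sufficient budgets against oblivious and adaptive adversaries. The minima exist by a diagonal argument, and $b_{\rm obl}\le b_{\rm ad}$.

### 2.2 Two Benchmarks

**The layered budget.** Put $\kappa_j=1/p_j-1/p_{j+1}$ for $j<m$ and $\kappa_m=1/p_m$. Define
$$b_{\rm lay}=\sum_{j=1}^m\frac{R_j-R_{j-1}}{p_j}=\sum_{j=1}^m\kappa_jR_j .$$

**The multiple-description rate.** A code of rate $b$ maps $X\sim\mathcal N(0,I_{d_0})$, for some $d_0$, to $L_0$ descriptions of at most $bd_0/L_0$ bits each. Common randomness is allowed. Its distortion at level $j$ is the least mean squared error per coordinate attainable from $p_jL_0$ uniformly chosen descriptions.

Let $b_{\rm MD}$ be the least $b$ such that, for every $\varepsilon>0$, some code has rate $b+\varepsilon$ and distortions at most $D_j+\varepsilon$. We require $L_0=L$ if $L$ is constant, and $L_0\ge1/\varepsilon$ otherwise. For constant $L$, time sharing shows that this is the classical symmetric sum rate studied by Tian et al. (2009).

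### 2.3 Main Result

**Theorem 2.1.** *For all levels and targets:*

1. *$b_{\rm obl}=b_{\rm MD}$.*
2. *If $n/s\to0$, then $b_{\rm ad}=b_{\rm MD}$.*
3. *If $n/s\to\infty$, then $b_{\rm ad}=b_{\rm lay}$.*

The theorem combines Theorems 3.2, 4.1 and 4.2 below.

Intuitively, an adversary that chooses among $2^L$ reconstructions of a vector can shift the estimate by about $\sqrt{L/d}=s^{-1/2}$ in a direction of its choice. If it uses the same direction for all senders, the squared bias is about $1/s$. This overtakes the variance $1/n$ when $n$ passes $s$.

## 3 Optimal Protocols

Both optimal protocols follow EDEN's pattern of rotating, quantizing and scaling. They use a Gaussian block code of constant block length $d_0$.

**Senders.** A sender appends at most $d_0$ coordinates to its input, so that it becomes a unit vector $x$ whose dimension is a multiple of $d_0$. This changes the budget by $o(1)$, and we keep writing $d$ for the dimension.

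From $\omega$, and independently of other senders, it draws a uniform orthogonal matrix $\mathcal R$ and a radius $\xi$ with $\xi^2\sim\chi^2_d$. Then $X=\xi\mathcal Rx$ is standard Gaussian. The sender encodes the blocks of $X$ independently.

**Receiver.** A *rule of distortion $D$* reconstructs each block of $X$ from that block's encoding. We require that the reconstructed blocks have norms bounded by a constant, and that the result $\widehat X$ satisfies $\mathbb E|\widehat X-X|^2\le Dd$. The receiver selects a rule for each sender according to the indices that arrived, and forms
$$\widehat x=\frac{\xi\,\mathcal R^{T}\widehat X}{\gamma},\qquad \gamma=\mathbb E[\widehat X\cdot X].$$
Here $\gamma$ is computed with the rule held fixed. The receiver averages the estimates and discards the appended coordinates.

For a fixed rule, scaling turns distortion $D$ into error $D/(1-D)$, as in EDEN (see also Erez, 2026). The next lemma shows that this persists when an adversary has subexponentially many choices.

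**Lemma 3.1.** *Fix $D<1$. Let $\mathcal C$ be a deterministic list of $n$-tuples of rules of distortion $D$, with $\ln\#\mathcal C=o(d)$. Then*
$$\mathbb E\max_{\mathcal C}\Big|\sum_c(\widehat x_c-x_c)\Big|^2\le n\Big(\frac D{1-D}+o(1)\Big).$$

With priority encoding, the adversary affects only the number of layers used, so $\#\mathcal C\le m$. With multiple descriptions, $\#\mathcal C\le2^{nL}$. Appendix B proves the lemma and derives the following bounds.

**Theorem 3.2.** *We have $b_{\rm ad}\le b_{\rm lay}$ and $b_{\rm obl}\le b_{\rm MD}$. If $n/s\to0$, then also $b_{\rm ad}\le b_{\rm MD}$.*

## 4 Lower Bounds

### 4.1 Oblivious Loss

The hard inputs are Gaussian vectors with a small common mean. This device comes from the Gaussian CEO problem (Oohama, 1998; Wagner et al., 2008). Projecting the receiver's output onto one sender's packets then gives a multiple-description decoder. The details are in Appendix C.

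**Theorem 4.1.** *$b_{\rm obl}\ge b_{\rm MD}$.*

### 4.2 Adaptive Loss

**Theorem 4.2.** *If $n/s\to\infty$, then $b_{\rm ad}\ge b_{\rm lay}$.*

The proof, in Appendix D, has three steps.

1. For each sender, we find the best estimate of its vector that barely depends on the loss pattern. This is an approximate common part in the sense of Gács & Körner (1973). An energy-increment argument, as in Tao (2006), makes it stable under small amounts of side information.
2. The adversary hides all other information about the mean behind a shared random perturbation. This resembles a nuisance parameter in semiparametric statistics (Bickel et al., 1993). We realize it by stochastic localization (Eldan, 2013), which allows $d$ to be arbitrarily larger than $n$.
3. The stable estimates obey the inequality of priority encoding. We adapt the entropy argument of Albanese et al. (1996) and Yeung & Zhang (1999), using a coupling in the style of Marton (1986).

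The resulting attack is mild. Each single pattern $S_c$ is uniformly random and independent of all packets. Moreover, the patterns can be obtained from independent uniform ones by changing the fate of $o(L)$ packets per sender, on average over the hard inputs.

## 5 Consequences for Robust DME

Both corollaries are proved in Appendix E. The first shows that EDEN's loss formula, with an ideal quantizer, is the best possible in EDEN's model.

**Corollary 5.1.** *Let $p_m=1$ and $V_m=1/(4^b-1)$, which is the optimal error without loss. Against oblivious adversaries, budget $b$ is sufficient if and only if*
$$V_j\ge\frac1{p_j(1-4^{-b})}-1\quad\text{for all }j .$$
*If $m\ge2$ and $n/s\to\infty$, then budget $b$ is insufficient against adaptive adversaries for all finite $V_1,\dots,V_{m-1}$.*

The second measures the cost of not knowing the loss rate. Let $\Lambda=1+\sum_{j<m}(1-p_j/p_{j+1})$. This quantity approaches $1+\ln(1/p_1)$ as the levels fill $[p_1,1]$.

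**Corollary 5.2.** *Let $n/s\to\infty$.*

1. *Suppose each level must match an optimal loss-free protocol of budget $\alpha p_jb$. Against adaptive adversaries, budget $b$ is sufficient if and only if $\alpha\le1/\Lambda$.*
2. *The supremum of $b_{\rm ad}/b_{\rm obl}$ over all targets is $\Lambda$.*

**Example 1.** Suppose any fraction of the packets up to one half may be dropped adaptively, and $n\gg s$. The best uniform guarantee makes use of $1/(1+\ln2)\approx59\%$ of the bits that arrive.

**Example 2.** With one bit per coordinate, EDEN attains $V=\frac{\pi}{2p}-1$ against oblivious loss. For $p=\frac14,\frac12,\frac34,1$, this gives $R_j\approx0.125,\,0.276,\,0.468,\,0.730$. When $n\gg s$, the same guarantee against adaptive loss needs $b_{\rm lay}\approx1.32$ bits. No finite budget provides it for all $p\in(0,1]$.

## 6 Conclusions

We determined the optimal tradeoff between budget, adaptive packet loss and error when the number of senders is much larger than the packet size. In the opposite regime, and for oblivious loss, we showed that the problem is equivalent to Gaussian multiple description coding.

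The results are asymptotic, and the codes are not optimized for running time. We do not settle the regime $n=\Theta(s)$, and we do not give a closed form for $b_{\rm MD}$ at general targets. Our adaptive adversary knows the shared randomness. If packets are encrypted with one-time pads hidden from the network, the oblivious budget applies instead, so Corollary 5.2 also measures the value of such secrecy.

## A Notation and Standard Tools

Information is measured in nats, and all variables take values in standard Borel spaces. For random vectors we write $\langle G,G'\rangle=\mathbb E[G\cdot G']/d$ and $\|G\|^2=\langle G,G\rangle$.

**(T1) Gaussian bounds.** If $G\in\mathbb R^d$ has an estimate $\widehat G$ computed from $C$ with $\|G-\widehat G\|^2\le\Delta$, then $h(G\mid C)\le\frac d2\ln(2\pi e\Delta)$. If $G$ is standard Gaussian in any dimension, then $I(G;C)\ge\frac12\mathbb E|\mathbb E[G\mid C]|^2$.

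**(T2) Han's inequality** (Han, 1978). Let $M$ consist of $L$ discrete variables, and let $S$ be a uniform $k$-subset independent of $(M,C)$. Then $H(M_S\mid S,C)/k$ is nonincreasing in $k$.

**(T3) Transportation.** Suppose the law of a random $k$-subset $S$ of $\{1,\dots,L\}$ has relative entropy $\iota$ from the uniform law. Then $S$ can be coupled to a uniform $k$-subset $S'$ with $\mathbb E\,\#(S\triangle S')\le\sqrt{2L\iota}$.

Indeed, reveal the elements of a uniform subset one at a time. For a 1-Lipschitz function, each martingale difference has range at most 2. Hoeffding's lemma bounds the centered moment generating function by $e^{Lt^2/2}$. By Bobkov & Götze (1999), this is equivalent to the claim.

**(T4) Drifts.** Let $dZ_t=u_t\,dt+dW_t$ on $[0,1]$ with $Z_0=0$. Here $W$ is a Brownian motion in a filtration to which $u$ is adapted, and $\mathbb E\int_0^1|u_t|^2dt<\infty$. Let $C$ be measurable at time 0, and put $\widehat u_t=\mathbb E[u_t\mid C,Z_{\le t}]$. Then $Z_t-\int_0^t\widehat u_r\,dr$ is a Brownian motion independent of $C$ (Fujisaki et al., 1972). Also,
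$$I(Z;C)\le\frac12\int_0^1\mathbb E|\widehat u_t|^2\,dt .$$
This is the bound on relative entropy from Wiener measure in Lehec (2013, Proposition 1), applied conditionally on $C$.

## B Proofs for the Protocols

### B.1 Proof of Lemma 3.1

Suppose each of $\#\mathcal C$ random vectors $G$ satisfies $\mathbb Ee^{v\cdot G}\le e^{v^T\Sigma v/2}$ for all $v$. Averaging over Gaussian $v$ gives $\mathbb Ee^{t|G|^2/2}\le\det(I-t\Sigma)^{-1/2}$ whenever $t>0$ and $t\Sigma\prec I$. Hence
$$\mathbb E\max|G|^2\le\frac{2\ln\#\mathcal C-\ln\det(I-t\Sigma)}t. \tag{1}$$

For one sender and one rule, write $\widehat x-x=\alpha x+\beta u$, where $u$ is a unit vector orthogonal to $x$ and $\beta\ge0$. Then
$$\alpha=\frac{\widehat X\cdot X}\gamma-1,\qquad \beta^2\le\frac{|X|^2|\widehat X|^2}{\gamma^2}-1-2\alpha .$$
The distortion bound $d-2\gamma+\mathbb E|\widehat X|^2\le Dd$ implies $\gamma\ge(1-D)d/2$ and $\gamma^2\ge(1-D)d\,\mathbb E|\widehat X|^2$.

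**Parallel part.** The variable $\alpha$ is a sum of $d/d_0$ independent centered sub-Gaussian terms of scale $O(1/d)$. So $\sum_c\alpha_cx_c$ satisfies the hypothesis of (1) with $\Sigma=O(1/d)\sum_cx_cx_c^T$. Taking $t=1/(2\operatorname{tr}\Sigma)$ gives $\mathbb E\max|\sum_c\alpha_cx_c|^2=o(n)$.

**Orthogonal part.** Condition on every sender's $X$ and block randomness. This fixes all the $\beta_c$. For each tuple of rules, the $u_c$ are then independent and uniform on the unit spheres of $x_c^\perp$. So (1) applies with
$$\Sigma=\sigma^2I,\qquad \sigma^2=\frac1{d-1}\sum_c\max\beta_c^2 .$$
Take $t\sigma^2=\sqrt{\ln(2\#\mathcal C)/d}=o(1)$. The conditional expectation of $\max|\sum_c\beta_cu_c|^2$ is then at most $(1+o(1))\sum_c\max\beta_c^2$.

Each sender has at most $\#\mathcal C$ rules. By sub-Gaussian tails and a union bound, $\max|\alpha|=o(1)$ and $\max\big||\widehat X|^2-\mathbb E|\widehat X|^2\big|=o(d)$, both in $L^2$. Since $|X|^2/d$ has mean 1 and bounded second moment,
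$$\mathbb E\max\beta_c^2\le\frac1{1-D}-1+o(1).$$
The triangle inequality in $L^2$ combines the two parts. ∎

### B.2 Proof of Theorem 3.2

It suffices to meet the budget and the targets up to $O(\varepsilon)$ for each small fixed $\varepsilon>0$.

**Erasure codes.** Any $k$ bits can be encoded into $L$ strings of $\ell=\lceil(k+L)/(pL)\rceil$ bits so that any $pL$ strings determine them. To see this, choose codewords greedily. Each choice excludes at most $2^L2^{\ell(L-pL)}$ words, so we obtain at least $2^{\ell pL-L}\ge2^k$ codewords. The cost per packet is $k/(pL)+O(1)$.

**Priority encoding.** The Gaussian source is successively refinable (Equitz & Cover, 1991). Thus some block code has layers of rates at most $R_j-R_{j-1}+\varepsilon$ whose first $j$ layers give distortion $D_j+\varepsilon$. Protect the $j$th layers of all blocks by one erasure code with $p=p_j$. Since $s\to\infty$, the budget is $b_{\rm lay}+O(\varepsilon)+o(1)$.

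The receiver finds the largest $j'$ such that every sender delivered at least $p_{j'}L$ packets, and uses $j'$ layers for all senders. An adversary of level $p_j$ can only choose $j'\ge j$. Lemma 3.1 applies with $D=D_j+\varepsilon$ and $\#\mathcal C\le m$.

**Multiple descriptions.** Take a code of rate $b_{\rm MD}+\varepsilon$ and distortions at most $D_j+\varepsilon$. For each block, independently, place its $L_0$ descriptions in distinct uniformly random packets. If $L\to\infty$, also select $\lceil\varepsilon L_0\rceil$ of its descriptions at random, and send all selected descriptions by an erasure code with $p=p_1$. This adds $O(\varepsilon)$ to the budget.

Fix a set $S$ of at least $p_jL$ packets. The set of descriptions available in a block is uniform given its size. If $L=L_0$ or $p_j=1$, that size is at least $p_jL_0$. Otherwise it has mean at least $(p_j+\varepsilon(1-p_j))L_0$ and variance at most $L_0$. In that case we take $L_0$ large enough that it falls below $p_jL_0$ with probability at most $\varepsilon$.

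Decode each block by its conditional mean. The resulting distortion is at most 1 and is nonincreasing in the available set. Its expectation over the placement is therefore at most $D_j+2\varepsilon$. Since $L=o(d)$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, the average over blocks is at most $D_j+3\varepsilon$ for all $j$ and all such $S$.

The number of descriptions placed in a packet is binomial with mean $\lambda\sim sL_0/d_0\to\infty$. Give each packet room for $(1+\varepsilon)\lambda$ descriptions, and reconstruct as zero every block that has a description that does not fit. The expected number of these blocks is $O(L\sqrt\lambda)=o(d)$.

Fix a placement that satisfies the distortion bounds and has $o(d)$ such blocks. Clip the block reconstructions at a large constant norm, which adds at most $\varepsilon$ to the distortion. The budget is now $b_{\rm MD}+O(\varepsilon)$, and every $S$ of level $p_j$ defines a rule of distortion $D_j+O(\varepsilon)$.

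For an oblivious adversary, condition on its choice and apply Lemma 3.1 with $\#\mathcal C=1$. For an adaptive adversary, $\ln\#\mathcal C\le nL$, which is $o(d)$ when $n/s\to0$. ∎

## C The Oblivious Lower Bound

### C.1 The Hard Inputs

Fix a large constant $K$ and put $\tau=K/n$. All $o(\cdot)$ terms below are for fixed $K$ and are uniform over senders. Let
$$X_c=\theta+z_c,\qquad \theta\sim\mathcal N(0,\tau I_d),\qquad z_c\sim\mathcal N(0,(1-\tau)I_d),$$
with $\theta,z_1,\dots,z_n$ independent. The input $x_c$ is the projection of $X_c/\sqrt d$ onto the unit ball. Write
$$T=\sum_cX_c,\qquad F=n\sqrt d\,\widehat\mu,\qquad \bar z=\frac1n\sum_cz_c .$$

**Lemma C.1.** *Suppose the error is at most $(V+o(1))/n$, and the adversary uses no information about $\theta$ beyond $X_1,\dots,X_n$. Then*
$$\|F-T\|^2\le n(V+o(1)),\qquad |\langle F-T,\bar z\rangle|\le\sqrt{V/K}+o(1).$$

*Proof.* The vector $e_c=X_c-\sqrt d\,x_c$ is an odd function of $X_c$, and $\mathbb E|e_c|^2\le\mathbb E(|X_c|^2-d)^2/d=2$. Distinct $X_c$ have correlation $\tau$, so the Hermite expansion gives $\mathbb E[e_c\cdot e_{c'}]\le2\tau$. Thus $\|\sum_ce_c\|^2\le2n(1+K)/d=o(n)$, which proves the first bound.

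Given $X_1,\dots,X_n$, the vectors $F-T$ and $\bar z$ are independent. Gaussian regression gives
$$\|\mathbb E[\bar z\mid X_1,\dots,X_n]\|^2=\frac{((1-\tau)/n)^2}{\tau+(1-\tau)/n}\le\frac1{nK}.$$
The second bound follows by Cauchy–Schwarz. ∎

### C.2 Proof of Theorem 4.1

Let $b$ be sufficient against oblivious adversaries. Fix $j$ and put $V=V_j$. Let the $S_c$ be independent uniform sets of size $p_jL$. Let $Y_c$ consist of $\omega$, $S_c$ and the packets received from sender $c$, and define
$$f_c=\mathbb E[F\mid Y_c,\theta]-\mathbb E[F\mid\omega,\theta].$$

Given $(\omega,\theta)$, the senders are independent. The projection of $F-T$ onto the centered functions of sender $c$'s vector, packets and loss pattern is $f_c-z_c$. These projections are orthogonal, so Lemma C.1 gives
$$\frac1n\sum_c\|f_c-z_c\|^2\le V+o(1),\qquad \Big|\frac1n\sum_c\langle f_c-z_c,z_c\rangle\Big|\le\sqrt{V/K}+o(1).$$
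Expanding $(1+V)z_c-f_c=Vz_c-(f_c-z_c)$ yields
$$\frac1n\sum_c\Big\|z_c-\frac{f_c}{1+V}\Big\|^2\le\frac V{1+V}+O(K^{-1/2})+o(1).$$

Treat $\theta$, $\omega$, a uniform index $c$ and that sender's coins as common randomness. Then the sender's encoder is a multiple-description code for $z_c/\sqrt{1-\tau}$, and it does not depend on $j$. Its rate is $b+o(1)$ and its distortions are at most $D_j+O(K^{-1/2})+o(1)$. Letting $K\to\infty$ gives $b_{\rm MD}\le b$. ∎

## D The Adaptive Lower Bound

We derive Theorem 4.2 from three lemmas in §D.1 and prove the lemmas in §D.2.

### D.1 Theorem Proof

Let $b$ be sufficient against adaptive adversaries, and use the inputs of §C.1. Set
$$\iota=(1+K^2)\tau d,\qquad N=\lceil\sqrt{n/s}\,\rceil .$$
Since $n/s\to\infty$,
$$N\to\infty\qquad\text{and}\qquad N\iota=O\big(L\sqrt{s/n}\big)=o(L). \tag{2}$$

Fix a sender and a level $p$, and drop their indices. Let $M$ be the sender's $L$ packets and $U=(\omega,X,M)$. Let $S$ be a uniform set of size $pL$ independent of $U$, and put $Y=(\omega,S,M_S)$.

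A *hint* is any random variable $A$ jointly distributed with $(U,S)$. Its *cost* is $I(A;U,S\mid\omega)$.

**Lemma D.1 (A stable estimate).** *There are a hint $A$ of cost at most $(N-1)\iota$ and a function $f\in\mathbb R^d$ of $(Y,A)$ with the following properties. Put*
$$w=\mathbb E[f\mid U,A],\qquad g=K(f-w),\qquad a=\mathbb E[X\mid Y,A].$$

1. *$\|X-f\|^2\le1-\|f\|^2$ and $\|f-w\|^2\le1/(4K)$.*
2. *For every random variable $A'$ with $I(A';U,S,A)\le\iota$, each of the following vectors has squared norm $\|\cdot\|^2$ at most $3(1+K)/N$:*
$$\mathbb E[X\mid Y,A,A']-a,\qquad \mathbb E[X-g\mid Y,A,A']-f,\qquad \mathbb E[g\mid U,A,A'].$$

Let $J_{c,j}=\|f\|^2$ for sender $c$ and level $p_j$, and let $\bar J_j=\frac1n\sum_cJ_{c,j}$.

**Lemma D.2 (Only the stable estimates help).** *For each $j$,*
$$\liminf\bar J_j\ge\frac1{1+V_j}-O(K^{-1/2}).$$

**Lemma D.3 (Stable estimates cost as much as layers).** *For each sender $c$,*
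$$\sum_j\frac{\kappa_j}2\ln\frac1{1-J_{c,j}+K^{-1/2}}\le b\ln2+\frac m{8p_1\sqrt K}+o(1).$$

Average Lemma D.3 over $c$, using the convexity of $-\ln$, and then apply Lemma D.2. This gives
$$\sum_j\frac{\kappa_j}2\ln\frac1{D_j+O(K^{-1/2})}\le b\ln2+O(K^{-1/2}).$$
Letting $K\to\infty$ yields $\sum_j\kappa_jR_j\le b$. ∎

### D.2 Proofs of the Lemmas

**Proof of Lemma D.1.** For a hint $A$, maximize
$$\Phi(f,w)=2\langle f,X\rangle-\|f\|^2-K\|f-w\|^2$$
over square-integrable functions $f$ of $(Y,A)$ and $w$ of $(U,A)$. The best $w$ is $\mathbb E[f\mid U,A]$. What remains is a continuous, strongly concave quadratic in $f$, so the maximum is attained. Define the energy
$$\mathcal E(A)=\max\Phi+\|\mathbb E[X\mid Y,A]\|^2 .$$
Both terms lie in $[0,1]$, and neither decreases when the hint is enlarged.

Let $\Gamma_i\in[0,2]$ be the supremum of $\mathcal E$ over hints of cost at most $i\iota$. Some $i\in\{0,\dots,N-1\}$ satisfies $\Gamma_{i+1}-\Gamma_i\le2/N$. Choose $A$ of cost at most $i\iota$ with $\mathcal E(A)\ge\Gamma_i-1/N$, and let $(f,w)$ be its maximizer.

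Optimality under scaling of $(f,w)$ gives $\langle f,X\rangle=\|f\|^2+K\|f-w\|^2$. Hence $\|X-f\|^2\le1-\|f\|^2$ and $K\|f-w\|^2\le\|f\|-\|f\|^2\le\frac14$. This is part 1.

For $A'$ as in part 2, the hint $(A,A')$ costs at most $(i+1)\iota$. So passing to it raises each term of $\mathcal E$ by at most $3/N$. The increase in the second term is the squared norm of the first vector in part 2. For the other two vectors, note that
$$\Phi(f+\varphi,w)-\Phi(f,w)=2\langle\varphi,X-g-f\rangle-(1+K)\|\varphi\|^2,$$
$$\Phi(f,w+\psi)-\Phi(f,w)=2\langle\psi,g\rangle-K\|\psi\|^2 .$$
Take $\varphi$ to be the second vector divided by $1+K$, and $\psi$ the third divided by $K$. The gains are the squared norms of these vectors divided by $1+K$ and by $K$, respectively. Each gain is at most $3/N$. ∎

**Proof of Lemma D.2.** Fix $j$ and write $V=V_j$ and $\bar J=\bar J_j$.

*Step 1: One sender.* Write $\theta=\sqrt\tau B_1$ for a standard $d$-dimensional Brownian motion $B$ on $[0,1]$. We take $B$ independent of $(U,S,A)$ given $X$. With another independent Brownian motion $W$, define
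$$\eta_t=t\sqrt{K\tau}\,g+W_t,\qquad \bar g_t=\mathbb E[g\mid U,A,\eta_{\le t}],\qquad \nu_t=\eta_t-\sqrt{K\tau}\int_0^t\bar g_r\,dr .$$
By (T4), $\nu$ is a Brownian motion independent of $(U,A)$. It is also independent of $B$ given $U$, and hence independent of $(U,B)$. Thus $Z=(B,\nu)$ is a standard $2d$-dimensional Brownian motion independent of $\omega$.

Now use the filtration generated by $(U,S,A,B_{\le t},W_{\le t})$. By the Brownian bridge formula, in this filtration $Z$ is a Brownian motion plus the drift
$$u_t=\sqrt\tau\left(\frac{X-\sqrt\tau B_t}{1-\tau t},\ \sqrt K\,(g-\bar g_t)\right).$$
We have $\|g-\bar g_t\|^2\le\|g\|^2\le K/4$, and eventually $\tau\le\frac12$. So (T4) gives $I(Z;U,S,A)\le\iota$ and $I(\eta;U,S,A)\le\iota$.

Put $Y^*=(Y,A)$. Lemma D.1(2) with $A'=\eta_{\le t}$ gives $\|\bar g_t\|=o(1)$. Applying it again with $A'=Z_{\le t}$ gives, uniformly in $t$,
$$\big\|\mathbb E[u_t\mid Y^*,Z_{\le t}]-\sqrt\tau\,v\big\|=o(\sqrt\tau),\qquad\text{where } v=\big(a,\sqrt K(a-f)\big).$$
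Since $\mathbb E[Z_1\mid Y^*]=\int_0^1\mathbb E[u_t\mid Y^*]\,dt$, this estimate and (T4) yield
$$\|\mathbb E[Z_1\mid Y^*]-\sqrt\tau\,v\|=o(\sqrt\tau),\qquad I(Z;Y^*)\le\frac d2\|\mathbb E[Z_1\mid Y^*]\|^2+o(\tau d). \tag{3}$$

*Step 2: The hidden direction.* Rotate $Z_1$ into the independent standard Gaussians
$$P=\frac{B_1+\sqrt K\nu_1}{\sqrt{1+K}},\qquad Q=\frac{\sqrt KB_1-\nu_1}{\sqrt{1+K}} .$$
The vector $a$ cancels in the direction of $Q$. By (3),
$$\mathbb E[Q\mid Y^*]=\sqrt{\frac{\tau K}{1+K}}\,f+o(\sqrt\tau).$$

Fix $\varepsilon\in(0,1)$ and an independent standard Gaussian $G$. Let $\Xi=(P,\sqrt{1-\varepsilon}\,Q+\sqrt\varepsilon\,G)$. By (T1),
$$I(\Xi;Y^*)\ge\frac d2\Big(\|\mathbb E[P\mid Y^*]\|^2+(1-\varepsilon)\|\mathbb E[Q\mid Y^*]\|^2\Big).$$
Since $\Xi$ and $Y^*$ are independent given $Z$, subtracting this from (3) gives
$$I(Z;Y^*\mid\Xi)\le\frac{\tau d}2\big(\varepsilon\|f\|^2+o(1)\big). \tag{4}$$

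*Step 3: The adversary.* The adversary draws one Brownian motion $\nu$, independent of everything else. For each sender, independently, it draws $(A_c,S_c)$ from the conditional law of $(A,S)$ given $(U,\nu)$ in that sender's Step 1, evaluated at $(U_c,\nu)$. It delivers the packets in $S_c$.

This is an adaptive adversary of level $p_j$, and it does not use $\theta$. Because $\nu$ was independent of $(U,B)$ in Step 1, each $(Z,U_c,S_c,A_c)$ has exactly the law constructed there.

Given $(Z,\Xi,\omega)$, the variables $Y_c^*$ are independent. Also, $(Z,\Xi)$ is independent of $\omega$. Mutual information is therefore subadditive over senders, and (4) gives
$$I(Q;Y_1^*,\dots,Y_n^*\mid\Xi)\le\frac d2\big(\varepsilon K\bar J+o(1)\big). \tag{5}$$

*Step 4: The receiver's accuracy.* Since $F/n-\theta=(F-T)/n+\bar z$, Lemma C.1 gives
$$\|F/n-\theta\|^2\le\frac{1+V+2\sqrt{V/K}+o(1)}n .$$
We have $Q=(\sqrt{1+K}\,B_1-P)/\sqrt K$ and $B_1=\theta/\sqrt\tau$. So $F$ and $P$ give an estimate of $Q$ with squared error at most $\Delta+o(1)$, where
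$$\Delta=\frac{(1+1/K)\big(1+V+2\sqrt{V/K}\big)}K .$$
The second half of $\Xi$ observes $Q$ in independent noise of variance $\varepsilon/(1-\varepsilon)$. A linear combination of the two estimates has squared error at most $\big(1/\Delta+(1-\varepsilon)/\varepsilon\big)^{-1}+o(1)$.

Given $\Xi$ alone, $Q$ is Gaussian with variance $\varepsilon$. Thus (T1) and (5) give
$$\ln\big(1+\varepsilon(1/\Delta-1)\big)\le\varepsilon K\bar J+o(1).$$
Take the lower limit and then let $\varepsilon\to0$. We obtain
$$\liminf\bar J\ge\frac{1/\Delta-1}K=\frac1{1+V}-O(K^{-1/2}).\qquad∎$$

**The two properties claimed in §4.2.** Averaging over $\nu$ shows that each $S_c$ is uniform and independent of $(U_1,\dots,U_n)$. Moreover, $I(S_c;U_c,\nu)\le N\iota=o(L)$, and the $S_c$ are independent given $(U_1,\dots,U_n,\nu)$. Applying (T3) conditionally couples them to independent uniform patterns at expected distance $o(L)$.

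**Proof of Lemma D.3.** Fix a sender. Let $(S_j,A_j,Y_j,f_j,w_j)$ be its variables at level $p_j$. By (2), $I(S_j;U,A_j)\le N\iota=o(L)$. Apply (T3) conditionally on $(U,A_j)$. This gives a uniform set $S_j'$ of size $p_jL$, independent of $(U,A_j)$, with
$$\delta_j:=\mathbb E\,\#(S_j\triangle S_j')/L=o(1).$$
Put $Y_j'=(\omega,S_j',M_{S_j'})$. To recover $Y_j$ from $Y_j'$, it suffices to describe $S_j\triangle S_j'$ and the missing packets. With $h_2$ the binary entropy function,
$$H(Y_j\mid Y_j')\le Lh_2(\delta_j)+O(\delta_jLs)=o(d). \tag{6}$$

Realize the different levels independently given $U$. For independent standard Gaussians $G_j$, define
$$\widetilde w_j=w_j+K^{-1/4}G_j,\qquad C_j=(A_j,\widetilde w_j),\qquad I_j=I(U;C_{\le j}\mid\omega),\qquad I_0=0 .$$
Each $I_j$ is finite, and $S_j'$ is independent of $(U,C_{\le j})$.

Since $X$ is a function of $U$, Jensen's inequality gives $\|X-w_j\|\le\|X-f_j\|$. By (T1) and Lemma D.1(1),
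$$I_j\ge I(X;\widetilde w_j\mid\omega)\ge\frac d2\ln\frac1{1-J_{c,j}+K^{-1/2}} . \tag{7}$$

Next we show that the packets in $S_j'$ account for almost all the information in $C_j$. By the chain rule,
$$\begin{aligned}\ell_j:=I(U;C_j\mid Y_j',C_{<j})\le{}&I(U;A_j\mid Y_j',C_{<j})+H(Y_j\mid Y_j')\\&+I(U;\widetilde w_j\mid Y_j,A_j,Y_j',C_{<j}).\end{aligned}$$
Given $U$, the hint $A_j$ is independent of $(S_j',C_{<j})$. So the first term is at most $I(A_j;U\mid\omega)=o(d)$. The second term is $o(d)$ by (6). In the third term, the conditioning determines $f_j$, and adding $U$ determines $w_j$. By (T1), that term is at most $\frac d2\ln(1+\sqrt K\|f_j-w_j\|^2)$. Therefore
$$\ell_j\le\frac d{8\sqrt K}+o(d). \tag{8}$$

Finally, let $H_j(C)=H(M_{S'}\mid S',C,\omega)/p_j$, where $S'$ is an independent uniform set of size $p_jL$. The chain rule gives
$$H_j(C_{<j})-H_j(C_{\le j})=\frac{I_j-I_{j-1}-\ell_j}{p_j}.$$
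By (T2), $H_j(C_{\le j})\ge H_{j+1}(C_{\le j})$. Also, $H_m(C_{\le m})\ge0$ and $H_1(\emptyset)\le(b+o(1))d\ln2$. Summing over $j$ gives
$$(b+o(1))\,d\ln2\ \ge\ \sum_j\kappa_jI_j-\sum_j\frac{\ell_j}{p_j}.$$
Substituting (7) and (8) proves the lemma. ∎

## E Proofs of the Corollaries

**Proof of Corollary 5.1.** Split the coordinates evenly among the descriptions, and encode each share with a near-optimal Gaussian code of rate $b$. The distortions approach $1-p_j(1-4^{-b})$. By Theorem 2.1(1), the stated targets are attainable.

For necessity we use the auxiliary-variable argument of Ozarow (1980). By Theorem 2.1(1), there are codes $M$ whose rates approach $b$ and whose distortions are at most $D_j+o(1)$, with $D_m=4^{-b}$. Let $X'=X+G/\sqrt t$, where $t>0$ and $G$ is an independent standard Gaussian. Let $S$ be uniform of size $p_jL_0$. Conditioning throughout on the common randomness, (T2) gives
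$$I(M_S;X'\mid S)\le p_j\big((b+o(1))d_0\ln2-H(M\mid X')\big).$$
By (T1), up to terms $o(d_0)$,
$$I(M_S;X'\mid S)\ge\frac{d_0}2\ln\frac{1+t}{1+tD_j},\qquad H(M\mid X')\ge I(X;M\mid X')\ge\frac{d_0}2\ln\frac{4^b+t}{1+t}.$$
Hence
$$\ln\frac{1+t}{1+tD_j}\le p_j\ln\frac{1+t}{1+t4^{-b}} .$$
Dividing by $t$ and letting $t\to0$ gives $1/(1+V_j)=1-D_j\le p_j(1-4^{-b})$.

For adaptive adversaries, $b_{\rm lay}=b+\sum_{j<m}\kappa_jR_j>b$, so Theorem 2.1(3) applies. ∎

**Proof of Corollary 5.2.** Observe that $\sum_j\kappa_jp_j=\Lambda$. In part 1 we have $R_j=\alpha p_jb$, so $b_{\rm lay}=\alpha\Lambda b$.

For part 2, (T1) gives $R_j\le p_jb_{\rm MD}$, and hence $b_{\rm lay}\le\Lambda b_{\rm MD}$. Conversely, take $V_j=1/(p_j(1-4^{-b}))-1$. The splitting code above gives $b_{\rm MD}\le b$, while $R_j/b\to p_j$ as $b\to0$. Thus the ratio tends to $\Lambda$. ∎
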